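\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ef}{\varepsilon_{\rm fre}}
\newcommand{\ea}{\varepsilon_{\rm agg}}
\newcommand{\eu}{\varepsilon_{\rm unre}}
\newcommand{\df}{\delta_{\rm fre}}
\newcommand{\da}{\delta_{\rm agg}}
\newcommand{\du}{\delta_{\rm unre}}
\newcommand{\ds}{\delta_{\rm sens}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Swapping Proof of Privacy for Text Synthesis from Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fre-E2T, a text synthesis method of Bao, Chang, Shamsabadi, Yu and Xiao, places sampled embeddings in a random grid and releases a count and a noisy centroid for every crowded bucket. Its main theorem is an end-to-end differential privacy (DP) guarantee, assembled from separate guarantees for counts, centroids and dummy messages. We give a direct proof based on one counting identity and one use of Markov's inequality. The theorem needs a correction. Its $\delta$ does not depend on the number $N$ of users, and we show that no such bound below the sampling rate can hold. We prove the theorem with the stated $\varepsilon$, in both the centralized and distributed settings, with one term of $\delta$ replaced by a term linear in $N$. Linear growth is unavoidable. For the Gaussian parameters of the original main experiments, our result implies the original bound unchanged for up to $3\cdot10^8$ users.
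\end{abstract}

\noindent\textbf{Keywords:} differential privacy, text synthesis, sample-and-threshold

\section{Introduction}

A private summary of user embeddings can be turned into any amount of synthetic text at no further privacy cost. Fre-E2T~\cite{bao} builds such a summary without a trusted curator. Its noise is calibrated to a distance $\Delta$ between records in the same bucket, which can be far smaller than the norm of an embedding.

The main result of~\cite{bao} is the overall DP guarantee for this summary (Theorem~8 there, with Theorem~4 as its centralized form). Its derivation uses a sample-and-threshold theorem, a sensitivity coupling, a noise bound, a theorem on padded histograms, amplification by subsampling, and both sequential and parallel composition. Three difficulties arise when these parts are joined.

\head{(1) Shared coins.} The count and the centroid come from the same secret sample. Sequential composition does not apply to such a pair without a further argument.

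\head{(2) A random split.} Parallel composition is applied to released and unreleased buckets. But the record being protected can move its own bucket from one class to the other.

\head{(3) Many possible collisions.} The sensitivity lemma bounds the chance that one fixed distant pair shares a bucket. The pair that matters is selected by the grid from $N$ candidates.

\subsection{Our Contributions}

We compare the two complete output distributions directly. The first two difficulties then disappear. The third is an error in the statement, so the theorem cannot be proved for all $N$ as printed.

\head{(1) A short proof.} We swap the protected record for an unsampled record in its bucket, and count how often each sample is produced. This proves the corrected guarantee in both settings (Theorems~\ref{thm:central} and~\ref{thm:dist}). We use no lemma of~\cite{bao} and no composition, amplification or sample-and-threshold theorem. We import only the standard bounds for shifted noise that define $\da$ in the statement.

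\head{(2) The range of the original bound.} We recover the printed bound under an explicit condition on $N$, which the main experiments of~\cite{bao} meet with a hundredfold margin (Section~\ref{sec:holds}). We also show that it fails for large $N$, and that our linear dependence on $N$ cannot be improved in general (Section~\ref{sec:fails}).

\head{(3) Semantic support protection.} The second guarantee in~\cite{bao} has the same collision problem. We give a corrected form with a short proof and a larger distance bound (Section~\ref{sec:ssp}).

\section{Problem Definition}\label{sec:prob}

Each user holds one \emph{record}, an embedding in $\mathbb{R}^d$. Equal vectors held by different users count as different records. As in~\cite{bao}, no bound on their norms is assumed. We write $S+x$ for $S\cup\{x\}$.

\head{The centralized algorithm.} Fix a dimension $k$, an edge length $L$, a sampling rate $p\in(0,1)$, an integer threshold $\tau\ge1$ and a noise scale $\sigma>0$.
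\begin{enumerate}
\item Draw the public \emph{grid}: a $d\times k$ standard Gaussian matrix $Z$ and a uniform offset $o\in[0,L)^k$. The bucket of $x$ is $\lfloor(xZ/\sqrt k-o)/L\rfloor\in\mathbb{Z}^k$.
\item Sample each record independently with probability $p$.
\item For each bucket with at least $\tau$ sampled records, release its index, its sampled count, and the sum of those records plus $\mathcal N(0,\sigma^2I_d)$.
\end{enumerate}
The hashed indices, centroids and synthetic texts of~\cite{bao} are computed from this release.

\subsection{Differential Privacy Requirement}

\begin{defn}[Differential privacy~\cite{dmns,dkmmn}]
A mechanism $\mathcal M$ is \emph{$(\varepsilon,\delta)$-DP up to size $N$} if, for every dataset $X'$ with at most $N$ records, every $X=X'+x$ and every event $\mathcal O$,
\[
\Pr[\mathcal M(X)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(X')\in\mathcal O]+\delta,
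\]
and the same holds with $X$ and $X'$ exchanged.
\end{defn}
Following~\cite{bao}, the grid is visible to the adversary, and the probabilities include its draw.

\subsection{Privacy Parameters}

Choose $\ef\ge\log\frac1{1-p}$, $\ea>0$ and $\Delta>0$.\footnote{Lemma~1 of~\cite{bao} prints the first inequality in reverse. The direction here is that of the theorem it quotes~\cite{bc} and of the calibration procedure in~\cite{bao}.}

\head{Counts.} With $\KL(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, put
\[
q=1-(1-p)e^{-\ef},\qquad \df=\exp\Big(-\frac\tau q\KL(q\|p)\Big).
\]
Then $p<q<1$, and
\begin{equation}\label{eq:q}
(1-p)\frac q{1-q}=qe^{\ef},\qquad 1-p+qe^{\ef}=e^{\ef}.
\end{equation}

\head{Sums.} Shifting $\mathcal N(0,\sigma^2I_d)$ by a vector of length $D$ gives R\'enyi divergence $\alpha\rho(D)$ at every order $\alpha>1$, where $\rho(D)=D^2/2\sigma^2$~\cite{bs}. By~\cite{cks}, any two laws $\mu,\mu'$ whose R\'enyi divergences are at most $\alpha\rho(D)$ satisfy, for every event $\mathcal O$,
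\begin{equation}\label{eq:eta}
\mu(\mathcal O)\le e^{\ea}\mu'(\mathcal O)+\eta(D),\qquad
\eta(D):=\inf_{\alpha>1}\frac{e^{(\alpha-1)(\alpha\rho(D)-\ea)}}{\alpha-1}\Big(1-\frac1\alpha\Big)^\alpha.
\end{equation}
The function $\eta$ is nondecreasing and at most $1$. Let $\da$ be $\eta(\Delta)$ or any larger number.

\head{Collisions.} Put
\[
c(D)=f\Big(\frac{\sqrt kL}{D}\Big)^k,\qquad
f(\nu)=\operatorname{erf}\Big(\frac\nu{\sqrt2}\Big)-\sqrt{\frac2\pi}\,\frac{1-e^{-\nu^2/2}}\nu .
\]

\head{The printed bound.} In this notation, Theorem~8 of~\cite{bao} asserts, for every $N$,
\begin{equation}\label{eq:printed}
\varepsilon=\max\{\ef+\ea,\ \eu\},\qquad \delta=\max\{\df+\da+c(\Delta),\ \du\}.
\end{equation}
The parameters $\eu,\du$ belong to the dummy messages (Section~\ref{sec:dist}) and are absent in the centralized setting. We will replace $\da+c(\Delta)$ by $p\da+\ds$, where
\begin{equation}\label{eq:sens}
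\ds=\frac{3pN}{2\tau}\,\theta,\qquad \theta=\sup_{D>\Delta}c(D)\eta(D)\le c(\Delta).
\end{equation}

\section{Related Work}

The closest argument to ours is that of Gehrke, Hay, Lui and Pass~\cite{ghlp}. They show that sampling makes a mechanism private if each record can either be replaced by many others or be removed. Our plan, to replace the record in a large bucket and remove it in a small one, comes from their work. Their notion of blending requires pure indistinguishability, which Gaussian noise does not provide. Replacing a record by another in its bucket also appears in the sensitivity sketch of~\cite{bao}. We carry out the replacement as an exact count that handles the released count and sum together.

Privacy from sampling and thresholding was studied by Li, Qardaji and Su~\cite{lqs} and by Bharadwaj and Cormode~\cite{bc}. The cutoff $q$, the binomial ratio in~\eqref{eq:count} and the Chernoff exponent appear in~\cite{bc}. The dummy padding and its analysis come from Bell et al.~\cite{bell} and Nebula~\cite{nebula}. Ganesh~\cite{ganesh} and Feldman, McMillan and Talwar~\cite{fmt} study sampled sums with truncated or visible counts. The latter explain why shared sampling coins obstruct composition.

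The collision formula is due to Datar et al.~\cite{datar}. In earlier private clustering by hashing, such as that of Nissim and Stemmer~\cite{ns}, the collision probability is made small relative to the size of the dataset.

\section{Hiding a Record by Swapping}\label{sec:idea}

Fix neighbors $X=X'+x$, an event $\mathcal O$ and, for now, the grid. Let $B$ be the set of records of $X'$ in the bucket of $x$, and let $S\subseteq B$ be its random sample. Put
\[
m=|B|,\qquad M=m+1,\qquad n=|S|+1.
\]
For $T\subseteq B+x$, let $w(T)$ be the probability of $\mathcal O$ given that the sample in this bucket is $T$. The same function $w$ serves both datasets, since they agree in all other buckets. The probabilities of $\mathcal O$ under $X'$ and $X$ are therefore
\begin{equation}\label{eq:PQ}
Q=\E\,w(S),\qquad P=(1-p)Q+p\,\E\,w(S+x).
\end{equation}

\head{The easy direction.} From~\eqref{eq:PQ}, $Q\le P/(1-p)\le e^{\ef}P$. It remains to bound $P$.

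\head{The swap.} For $y\in B\setminus S$, the samples $S+x$ and $S+y$ have the same count, and their sums differ by $x-y$. The sum is released only if $n\ge\tau$. So~\eqref{eq:eta} gives
\begin{equation}\label{eq:swap}
w(S+x)\le e^{\ea}w(S+y)+\eta(\|x-y\|)\,\mathbf 1[n\ge\tau].
\end{equation}
Since $S+y$ is a possible sample of $X'$, this lets us compare $P$ with $Q$. Distant records will contribute
\[
R=\frac p\tau\sum_{y\in B:\ \|x-y\|>\Delta}\eta(\|x-y\|).
\]

\section{Privacy Analysis}

\subsection{Differential Privacy Guarantees}

\begin{lem}[Distant records]\label{lem:coll}
Two fixed records at distance $D>0$ share a bucket with probability $c(D)$. Consequently, the mean of $R$ over the grid is at most $pN\theta/\tau=\frac23\ds$.
\end{lem}
\begin{proof}
In each of the $k$ independent coordinates, the projections differ by $DG/\sqrt k$ with $G$ standard normal. Given $G$, the offset leaves them in one cell with probability $(1-|G|/\nu)_+$, where $\nu=\sqrt kL/D$. Integration gives $\E(1-|G|/\nu)_+=f(\nu)$. Thus each of the at most $N$ records of $X'$ contributes at most $p\theta/\tau$ to the mean of $R$.
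\end{proof}

The same integral shows that $c$ is decreasing and that $c(D)\le\bar c(D):=\big(\sqrt kL/(\sqrt{2\pi}D)\big)^k$.

\begin{lem}[Large samples]\label{lem:tail}
For real $u\ge\tau$, we have $p\Pr[n\ge u]\le\df\,e^{-\ef(u/q-M)}$.
\end{lem}
\begin{proof}
Let $\zeta=qe^{\ef}/p>1$. Then $1-p+p\zeta=e^{\ef}$ and $q\log\zeta=\KL(q\|p)+\ef$. By Markov's inequality,
\[
p\Pr[n\ge u]\le\zeta^{-u}\,p\zeta\,(1-p+p\zeta)^m\le\zeta^{-u}e^{\ef M}
=e^{-(u/q)\KL(q\|p)}\,e^{-\ef(u/q-M)}.\qedhere
\]
\end{proof}

\begin{lem}[Swapping]\label{lem:swap}
If $qM\ge\tau-1$, then $P\le e^{\ef+\ea}Q+\df+p\da+R$.
\end{lem}
\begin{proof}
If $n>qM$, then the integer $n$ is at least $u=\max\{qM,\tau\}$. By Lemma~\ref{lem:tail}, these samples contribute at most $\df$ to $p\,\E\,w(S+x)$.

If $n\le qM$, then $S\ne B$. Pick $y$ uniformly from $B\setminus S$ and apply~\eqref{eq:swap}. A set $T\subseteq B$ of size $j$, with $1\le j\le qM$, arises as $S+y$ in exactly $j$ ways. Hence, by~\eqref{eq:q},
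\begin{equation}\label{eq:count}
p\Pr[S+y=T]=p\cdot j\cdot\frac{p^{j-1}(1-p)^{M-j}}{M-j}
=\frac{(1-p)j}{M-j}\Pr[S=T]\le qe^{\ef}\Pr[S=T].
\end{equation}
Multiplying by $w(T)$ and summing shows that the first term of~\eqref{eq:swap} contributes at most $qe^{\ef+\ea}Q$.

The second term occurs only if $m\ge\tau$, because $n\le m$. By symmetry, each $y\in B$ is picked with probability at most $1/m$. So this term contributes at most $\frac pm\sum_{y\in B}\eta(\|x-y\|)\le p\da+R$.

In~\eqref{eq:PQ}, the total coefficient of $Q$ is now $1-p+qe^{\ef+\ea}$, which is at most $e^{\ef+\ea}$ by~\eqref{eq:q}.
\end{proof}

\begin{theorem}[Overall DP guarantee, centralized]\label{thm:central}
The centralized release is $(\varepsilon,\delta)$-DP up to size $N$ for
\[
\varepsilon=\ef+\ea,\qquad \delta=\df+p\da+\ds.
\]
\end{theorem}
\begin{proof}
Suppose $qM<\tau-1$. Since $w(S+x)=w(S)$ whenever $n<\tau$, Lemma~\ref{lem:tail} gives $P\le Q+p\Pr[n\ge\tau]\le Q+\df$. So the conclusion of Lemma~\ref{lem:swap} holds for every grid. Average it using Lemma~\ref{lem:coll}.
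\end{proof}

\subsection{Semantic Support Protection}\label{sec:ssp}

Theorem~5 of~\cite{bao} bounds the chance that a centroid of $h$ records lands near an infrequent record. Its collision term is $\binom h2c(r)$, which is too small because the grid selects those $h$ records (Appendix~\ref{app:ssp}). The following version is valid. The DP guarantees do not use it.

\begin{prop}\label{prop:ssp}
Suppose that at most $t$ of the $N$ records lie within distance $r$ of $x^*$. Select a released bucket by any rule that does not look at the noise. The probability that its count is $h$ and its noisy centroid is within $\psi r$ of $x^*$ is at most
\[
p^2\binom N2c(r)+e^{-0.38pt}+F_{\chi^2_d(\Lambda)}\Big(\frac{\psi^2r^2h^2}{\sigma^2}\Big),
\qquad \Lambda=\frac{(h-2pt)_+^2\,r^2}{2\sigma^2},
\]
where $F_{\chi^2_d(\Lambda)}$ is the noncentral chi-squared distribution function.
\end{prop}
\begin{proof}
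Measure vectors from $x^*$, and call a record \emph{near} if its norm is at most $r$ and \emph{far} otherwise. As in~\cite{bao}, we exclude two events. Some two sampled records more than $r$ apart share a bucket with probability at most $p^2\binom N2c(r)$. More than $2pt$ near records are sampled with probability at most $(1+p)^t2^{-2pt}\le e^{-0.38pt}$.

Otherwise, for sampled $y,z$ in the selected bucket with $y$ far,
\[
2\langle y,z\rangle=\|y\|^2+\|z\|^2-\|y-z\|^2\ge\|z\|^2.
\]
If $U$ and $V$ are the sums of its far and near sampled records, it follows that
\[
\|U+V\|^2\ge\|U\|^2\ge(h-2pt)_+^2\,r^2/2.
\]
The squared norm of the noisy sum, divided by $\sigma^2$, is thus noncentral chi-squared with parameter at least $\Lambda$. Its distribution function decreases in that parameter.
\end{proof}

On the good event the noiseless centroid is at distance at least $(h-2pt)_+r/(\sqrt2h)$ from $x^*$. The corresponding bound in~\cite{bao} is $(h-6pt)r/(2h)$.

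\section{Privacy in Distributed Settings}\label{sec:dist}

We analyze the ideal release of the two-server protocol in~\cite{bao}. It differs from the centralized release in two ways.

\head{Discrete noise.} Each contributing user rounds its record $x$ to $\beta\lfloor x/\beta+U\rfloor$, with a fresh uniform $U\in[0,1)^d$. It then adds $\beta$ times a discrete Gaussian $\mathcal N_{\mathbb Z}(0,\sigma^2/\beta^2)$ to each coordinate, where $\sigma\ge\beta/2$. Kairouz, Liu and Steinke~\cite{kls} show that shifting a sum of $\tau$ such noise vectors by a vector in $\beta\mathbb Z^d$ of length at most $\ell$ gives R\'enyi divergence at most
\[
\alpha\cdot\min\Big\{\frac{\ell^2}{2\tau\sigma^2}+\kappa d,\ \frac12\Big(\frac{\ell}{\sqrt\tau\sigma}+\kappa\sqrt d\Big)^2\Big\},
\qquad \kappa=10\sum_{j=1}^{\tau-1}e^{-\frac{2\pi^2\sigma^2}{\beta^2}\cdot\frac j{j+1}}.
\]
Redefine $\rho(D)$ as this minimum at $\ell=D+\beta\sqrt d$, and define $\eta$, $\da$ and $\ds$ from it as before. When $x$ and $y$ are rounded with the same $U$, the results differ by at most $\|x-y\|+\beta\sqrt d$. Conditioning on all roundings and on all but $\tau$ of the noise vectors shows that~\eqref{eq:swap} still holds.

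\head{Unreleased buckets.} For each $i=1,\dots,\tau-1$, the release also gives the number of buckets with sampled count $i$, plus an independent number of dummies. That number equals $j\in\{0,\dots,2\gamma\}$ with probability $e^{-|j-\gamma|/\lambda}/A$. Here $\lambda\in(0,1)$ as in~\cite{bao}, $\gamma$ is a positive integer, and the normalizer satisfies $A\ge1+2e^{-1/\lambda}$. The parameters in~\eqref{eq:printed} are
\[
\eu=\log\big(1-p+pe^{2/\lambda}\big),\qquad \du=\frac p2e^{-(\gamma-2)/\lambda}.
\]
A swap changes no count, so Section~\ref{sec:idea} and Lemmas~\ref{lem:coll}--\ref{lem:swap} apply unchanged.

\begin{theorem}[Overall DP guarantee, distributed]\label{thm:dist}
The distributed release is $(\varepsilon,\delta)$-DP up to size $N$ for
\[
\varepsilon=\max\{\ef+\ea,\ \eu\},\qquad \delta=\max\{\df+p\da+\ds,\ \du\}.
\]
\end{theorem}
\begin{proof}
Suppose $qM<\tau-1$. If $n<\tau$, passing from $S$ to $S+x$ shifts at most two padded counts by one and changes nothing else. Each shift multiplies point probabilities by at most $e^{1/\lambda}$, except at one endpoint of mass $e^{-\gamma/\lambda}/A$. Hence
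\[
w(S+x)\le e^{2/\lambda}w(S)+\frac{2e^{-\gamma/\lambda}}A,
\qquad\text{where}\qquad
p\cdot\frac{2e^{-\gamma/\lambda}}A\le\frac{4\,\du}{e^2+2e}\le\frac{\du}3.
\]
For $n\ge\tau$, note that $\tau/q-M>1/q$ and $q\le1-e^{-2\ef}\le2\ef$. Lemma~\ref{lem:tail} then gives $p\Pr[n\ge\tau]\le e^{-1/2}\df\le\frac23\df$. By~\eqref{eq:PQ},
\[
P\le e^{\eu}Q+\tfrac23\df+\tfrac13\du.
\]
Together with Lemma~\ref{lem:swap}, this shows that for every grid
\[
P-e^\varepsilon Q\le\max\big\{\df+p\da,\ \tfrac23\df+\tfrac13\du\big\}+R.
\]
By Lemma~\ref{lem:coll}, the mean of the right side is at most $\max\{\df+p\da+\ds,\ \frac23(\df+\ds)+\frac13\du\}$, which is at most $\delta$.
\end{proof}

\section{Comparison with the Printed Bound}

\subsection{Where It Holds}\label{sec:holds}

Theorems~\ref{thm:central} and~\ref{thm:dist} immediately give the following.

\begin{cor}\label{cor:printed}
In both settings, the bound~\eqref{eq:printed} holds up to size $N$ whenever $\ds\le(1-p)\da+c(\Delta)$.
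\end{cor}

\head{A closed form.} For Gaussian noise, write $\rho=\rho(D)$. If $\rho<\ea$, taking $\alpha=(\ea+\rho)/2\rho$ in~\eqref{eq:eta} gives
\begin{equation}\label{eq:etabound}
\eta(D)\le\exp\Big(-\frac{(\ea-\rho)^2}{4\rho}\Big)\le\exp\Big(\frac\ea2-\frac{\ea^2\sigma^2}{2D^2}\Big).
\end{equation}
If $\rho\ge\ea$, the last expression exceeds $1$, so it bounds $\eta(D)$ in all cases. Its product with $\bar c(D)$ is largest at $D=\ea\sigma/\sqrt k$. Therefore
\begin{equation}\label{eq:theta}
\theta\le e^{\ea/2}\Big(\frac{kL}{\sqrt{2\pi e}\,\ea\sigma}\Big)^k.
\end{equation}

\head{The experimental parameters.} The main experiments of~\cite{bao} use Gaussian noise with $k=20$, $L=1/\sqrt{20}$, $\Delta=1.2$ and $\tau/p=100$. Their three settings give:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\varepsilon$ & $p$ & $\ea$ & $\sigma$ & Bound~\eqref{eq:theta} on $\theta$\\
\midrule
$4$ & $0.3$ & $2.573$ & $2.136$ & $2.8\cdot10^{-14}$\\
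$8$ & $0.5$ & $5.227$ & $1.14$ & $2.1\cdot10^{-14}$\\
$16$ & $0.6$ & $13.251$ & $0.516$ & $7.4\cdot10^{-14}$\\
\bottomrule
\end{tabular}
\end{center}
In each row $\ds\le1.2\cdot10^{-15}N$. The experiments allot more than $9\cdot10^{-7}$ to $\da$, so $(1-p)\da\ge3.6\cdot10^{-7}$. Corollary~\ref{cor:printed} thus applies for all $N\le3\cdot10^8$. The largest dataset in~\cite{bao} has $2.33\cdot10^6$ records.

\subsection{Where It Fails}\label{sec:fails}

Sampling alone makes the release $(0,p)$-DP. Without a bound on $N$, no smaller $\delta$ is possible.

\begin{prop}[No bound independent of $N$]\label{prop:false}
Fix any parameters with $d>k$, any finite $\varepsilon$ and any $\delta<p$. For large $N$, neither release is $(\varepsilon,\delta)$-DP up to size $N$, even if only its counts and centroids are observed.
\end{prop}
\begin{proof}
We place the data on a lattice in $W=\operatorname{span}(e_1,\dots,e_k)$ and add $x=De_{k+1}$, with $D\ge1$. The top $k\times k$ block $Z_0$ of $Z$ is almost surely invertible. Each bucket then meets $W$ in a translate of one bounded parallelepiped with nonempty interior. Moreover, every $v\in W$ in the bucket of $x$ satisfies
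\[
\|v\|\le D\|Z_{k+1}Z_0^{-1}\|+kL\|Z_0^{-1}\|,
\]
where $Z_{k+1}$ is row $k+1$ of $Z$.

Fix $\xi>0$, and take $m_0$ with $\Pr[\mathrm{Bin}(m_0,p)\ge\tau]\ge1-\xi$. By the preceding paragraph, there are a fine lattice $\Gamma\subset W$ and constants $m_1,C$, all independent of $D$, for which the following holds with probability at least $1-\xi$. Every bucket contains between $m_0$ and $m_1$ points of $\Gamma$, and those in the bucket of $x$ have norm at most $CD$.

Let $X'$ consist of the $O(D^k)$ points of $\Gamma$ with norm at most $CD$. Let $\mathcal O$ be the event that some released sum (count times centroid) has coordinate $k+1$ above $D/2$. On a good grid, the noise and rounding error in each sum have a sub-Gaussian tail whose scale does not depend on $D$.

Under $X'$, this coordinate is $0$ in every exact sum. A union bound gives $\Pr[\mathcal O]\le\xi+o(1)$ as $D\to\infty$. Under $X'+x$, the coordinate is $D$ when $x$ is sampled and its bucket is released. So $\Pr[\mathcal O]\ge p(1-\xi)^2-o(1)$. Privacy for all $N$ would force $\delta\ge p(1-\xi)^2-e^\varepsilon\xi$, which is false for small $\xi$.
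\end{proof}

In particular, \eqref{eq:printed} fails for large $N$ at the parameters of~\cite{bao}, where $d=768$ and $p\ge0.3$. The next example has bounded records and moderate $N$, at the price of a large $\ea$. It shows that, for fixed $p$, the estimate $\ds\le\frac{3pN}{2\tau}c(\Delta)$ is optimal up to a constant factor.

\begin{prop}[Linear growth is necessary]\label{prop:linear}
Let $J\le d$ satisfy $J\bar c(\Delta)\le1$, and let $\delta<pJc(\Delta)/4$. There are $\sigma$ and $\ea$, with $\eta(\Delta)$ arbitrarily small, for which the centralized release is not $(\ef+\ea,\delta)$-DP up to size $N=J\lceil\tau/p\rceil$.
\end{prop}
\begin{proof}
Choose $s>0$ so that $D=\Delta+3s$ still satisfies $\delta<pJc(D)/4$. Let $x=0$, and let $X'$ hold $\lceil\tau/p\rceil$ copies of each of $De_1,\dots,De_J$. Given the offset, these $J$ points fall in the bucket of $0$ independently, each with probability at most $\bar c(D)$. By inclusion--exclusion, at least one does so with probability at least
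\[
Jc(D)-\binom J2c(D)\bar c(D)\ge Jc(D)/2.
\]
At least $\tau$ of its copies are then sampled with probability at least $1/2$, since a binomial has a median no smaller than the floor of its mean~\cite{kb}.

Let $\Gamma_j=\{D\sum_{i\le J}a_ie_i: a\in\mathbb Z^J,\ \sum_ia_i=j\}$. Let $\mathcal O$ be the event that some released bucket, of count $h$ say, has its noisy sum within $s$ of $\Gamma_{h-1}$. Set $\ea=(\Delta+s)^2/2\sigma^2$ and let $\sigma\to0$. Then $\eta(\Delta)\to0$ by the first inequality in~\eqref{eq:etabound}.

Under $X'+x$, we have $\Pr[\mathcal O]\ge pJc(D)/4-o(1)$. Under $X'$, an exact sum of $h$ records lies in $\Gamma_h$. So $\mathcal O$ requires one of at most $J$ noise vectors to have norm at least $D-s=\Delta+2s$. This has probability at most $\exp\big(-((\Delta+2s)^2-o(1))/2\sigma^2\big)=o(e^{-\ef-\ea})$.
\end{proof}

For example, take the $p$, $\tau$, $\ef$, $\Delta$ and grid of the second row above, and $J=768$. With $N=76{,}800$, a suitable choice of $\sigma$ and $\ea$ forces $\delta>8\cdot10^{-9}$, while~\eqref{eq:printed} gives less than $10^{-10}$.

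\section{Design Choices and Limitations}

\head{Rounding.} We analyze the plain randomized rounding described in the main text of~\cite{bao}. An appendix there adds the rejection loop of~\cite{kls}, which gives a slightly smaller rounding term. It omits the clipping step, so the loop never halts on a record of norm above $\Delta+2\beta\sqrt d$. We make no claim about that variant.

\head{The ideal release.} We do not reprove the cryptographic reduction. The number of tag requests seen by the tagging server is not part of our release; no guarantee under adding or removing a user survives its exact disclosure. A public rotation or a modular reduction of the sums does not affect Theorem~\ref{thm:dist}. Proposition~\ref{prop:false} uses unreduced sums, as does the ideal functionality in~\cite{bao}.

\head{Worst-case inputs.} Our counterexamples concern arbitrary vectors and the released counts and centroids, which is the scope of the original guarantee. They are not attacks on a particular text encoder or inverter.

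\section{Conclusion}

The privacy of Fre-E2T follows from replacing the protected record by an unsampled record in its bucket. The counting identity~\eqref{eq:count} pays for the count and the centroid at once, and dummy messages are needed only for small buckets. The original $\varepsilon$ is valid. The original $\delta$ needs a term that grows with the population, and that term is harmless at the parameters of the main experiments.

\begin{thebibliography}{99}
\bibitem{bao} E.~Bao, H.~Chang, A.~S.~Shamsabadi, T.~Yu and X.~Xiao. Distributed and private textual data synthesis from embeddings. arXiv:2609.10104, 2026.
\bibitem{bell} J.~Bell, A.~Gasc\'on, B.~Ghazi, R.~Kumar, P.~Manurangsi, M.~Raykova and P.~Schoppmann. Distributed, private, sparse histograms in the two-server model. In \emph{CCS}, 2022.
\bibitem{bc} A.~Bharadwaj and G.~Cormode. Sample and threshold differential privacy: Histograms and applications. In \emph{AISTATS}, 2022. arXiv:2112.05693.
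\bibitem{bs} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{cks} C.~L.~Canonne, G.~Kamath and T.~Steinke. The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020. arXiv:2004.00010.
\bibitem{datar} M.~Datar, N.~Immorlica, P.~Indyk and V.~S.~Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In \emph{SoCG}, 2004.
\bibitem{dkmmn} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{fmt} V.~Feldman, A.~McMillan and K.~Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139, 2026.
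\bibitem{ganesh} A.~Ganesh. Tighter privacy analysis for truncated Poisson sampling. arXiv:2508.15089, 2025.
\bibitem{ghlp} J.~Gehrke, M.~Hay, E.~Lui and R.~Pass. Crowd-blending privacy. In \emph{CRYPTO}, 2012.
\bibitem{kb} R.~Kaas and J.~M.~Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica} 34:13--18, 1980.
\bibitem{kls} P.~Kairouz, Z.~Liu and T.~Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. In \emph{ICML}, 2021. arXiv:2102.06387.
\bibitem{lqs} N.~Li, W.~Qardaji and D.~Su. On sampling, anonymization, and differential privacy: Or, $k$-anonymization meets differential privacy. In \emph{ASIACCS}, 2012. arXiv:1101.2604.
\bibitem{ns} K.~Nissim and U.~Stemmer. Clustering algorithms for the centralized and local models. In \emph{ALT}, 2018. arXiv:1707.04766.
\bibitem{nebula} A.~S.~Shamsabadi, P.~Snyder, R.~Giles, A.~Bellet and H.~Haddadi. Nebula: Efficient, private and accurate histogram estimation. In \emph{CCS}, 2025. arXiv:2409.09676.
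\end{thebibliography}

\appendix
\section{A Counterexample for Semantic Support Protection}\label{app:ssp}

The bound in Theorem~5 of~\cite{bao} is
\[
\binom h2c(r)+e^{-0.38pt}+F_{\chi^2_d(\Lambda_0)}\Big(\frac{\psi^2r^2h^2}{\sigma^2}\Big),
\qquad \Lambda_0=\frac{\tau-6pt}{2\tau}\,r.
\]
Since $\Lambda_0$ is a length, the intended noncentrality is presumably $(h\Lambda_0/\sigma)^2$. The following example refutes both readings.

Take $p=1/2$, $t$ large, $h=\tau=12pt$ and $\psi=1/8$, so that $\Lambda_0=r/4$. Let the records be $x^*=0$ and $2re_1,\dots,2re_d$. No other record is within $r$ of $x^*$. Yet the average of any $\tau$ records has norm at most $2r/\sqrt\tau<r/8$.

Let $L/r\to0$, and choose $d$ so that $pd\,\bar c(2r)\to\tau$. Given the offset, the points $2re_j$ join the bucket of $0$ independently, each with probability $(1+o(1))\bar c(2r)$. Its sampled count therefore tends in law to $\mathrm{Poisson}(\tau)+\mathrm{Bernoulli}(p)$. By Stirling's formula, it eventually equals $\tau$ with probability at least $1/(3\sqrt\tau)$. For fixed $d$ and small $\sigma/r$, this bucket thus has count $h$ and a noisy centroid within $\psi r$ of $x^*$ with probability at least $1/(4\sqrt\tau)$.

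In the claimed bound, the first term tends to $0$ with $L/r$, and the second is $e^{-0.38\tau/12}$. With noncentrality $(h\Lambda_0/\sigma)^2$, the third tends to $0$ with $\sigma/r$, because $\psi r<\Lambda_0$. With noncentrality $\Lambda_0$, it tends to $0$ when all lengths are then scaled up, which leaves the true probability unchanged. For large $\tau$ the claimed bound is therefore smaller than $1/(4\sqrt\tau)$.

\end{document}
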